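\documentclass[11pt,letterpaper]{article}
\usepackage{mathtools,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sur}{\mathrm{Sur}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Peak}{\mathrm{Peak}}
\newcommand{\sgn}{\operatorname{sgn}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\title{From Learning to Eliciting:\\ Sharp Regret for Dynamic Service Fee Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

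\begin{document}
\maketitle

\begin{abstract}
We study the service fee model of Ai, Simchi-Levi and Zhu, in which a platform learns a confounded demand curve from a buyer with discount factor $\gamma$. Their main theorem gives regret $\sqrt T\wedge\sigma_S^{-2}$, up to logarithms and powers of $1/(1-\gamma)$, where $\sigma_S^2$ is the supply variance. We determine the rate up to constants. For demand classes of effective dimension $d$, the smallest expected regret that can be guaranteed at all times up to $T$, against every buyer with $1/(1-\gamma)\le H$, is
\[
\Theta\Big(T\wedge\big[\sigma_S^{-2}\log(1+\sigma_S^2\sqrt T)+d\log(1+T/d)+H\big]\Big).
\]
The supply noise needs only a bounded fourth moment. We then show that the phase transition in $\sigma_S$ is a feature of the single case $\gamma=0$. For each known $\gamma>0$ the minimax rate is $\Theta(T\wedge(1-\gamma)^{-1})$, whatever $\sigma_S$ and $d$ are. Without knowledge of $\gamma$, one policy is rate-optimal against a myopic buyer and has regret bounded in $T$ against every other buyer.
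\end{abstract}

\section{Introduction}

A delivery app or a ticket exchange earns a fee on each unit that it helps to sell. It sees what sellers ask, but it has to infer demand from completed purchases. This inference is hard for two reasons. The clearing price and quantity respond to the same demand shock, so regressing one on the other is biased. Moreover, a returning buyer can change what she buys today in order to lower the fees she pays later.

\citet{ASZ25}, extending \citet{ASZ24}, address both problems by using the fee as an instrument and updating it rarely. Their main theorem states that the optimal regret is $\widetilde\Theta(\sqrt T\wedge\sigma_S^{-2})$. More precisely, their Theorems 4.4 and 4.5 give
\begin{equation}\label{eq:old}
\cO\Big(\sqrt T\log^2T\wedge\frac{\log^3T}{\sigma_S^2}\Big)
\qquad\text{and}\qquad
\Omega\Big(\sqrt T\wedge\frac{\log T}{\sigma_S^2(1+\max\{0,\log(1/\sigma_S)\})}\Big).
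\end{equation}
The upper bound assumes that the sub-Gaussian parameter $\eta_S$ of the supply noise is $\cO(\sigma_S)$. It also hides the effective dimension $d$ and the buyer's effective horizon $H=1/(1-\gamma)$. Their Theorems 4.1 and 4.2 display these, and contain terms as large as $H\sqrt T\log T$ and $\sigma_S^{-2}H^3\log T$. They ask whether the dependence on $\gamma$ is optimal and how regret depends on $\eta_S$.

We answer both questions and close the gap in \eqref{eq:old}. Regret is a sum of three separate costs, which come from learning the slope of demand, learning the effect of the features, and the buyer's patience. The last cost is linear in $H$ and is multiplied by nothing. The parameter $\eta_S$ plays no role.

We also find that the worst case over $\gamma$ is misleading. The lower bounds of \citet{ASZ25} are proved for a myopic buyer, whom they regard as the easiest to price against. At long horizons she is the hardest. A myopic buyer ignores future fees, so the platform can only watch her noisy purchases. Any other buyer can be offered a choice among future fees, and her choice reveals her demand curve without that noise. Small rebates also induce her to buy more. As a result, the $\sqrt T$ barrier disappears for every fixed $\gamma>0$, even when supply is constant.

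\paragraph{Contributions.} Table~\ref{tab:compare} compares our bounds with the earlier ones.

\textbf{(i)} We give a policy whose regret is $\cO(\sigma_S^{-2}\log(1+\sigma_S^2\sqrt T)+d\log(1+T/d)+H)$. It knows neither $T$ nor $\sigma_S$. If it is given no bound on $H$, the last term becomes $H\log(eH)$ (Theorem~\ref{thm:upper}).

\textbf{(ii)} We prove matching lower bounds. The first two terms are necessary at the horizon $T$, and the third is necessary for any guarantee that holds at all times up to $T$ (Theorem~\ref{thm:lower}). Our fourth-moment condition on supply cannot be replaced by a lower moment (Proposition~\ref{prop:moment}).

\textbf{(iii)} The same policy, told nothing about $\gamma$, has regret bounded above uniformly in $T$ and $\sigma_S$ for each $\gamma>0$ (Corollary~\ref{cor:bounded}).

\textbf{(iv)} When $\gamma>0$ is known, a second policy has regret at most $CH-c\gamma^2T$, with no dependence on $\sigma_S$ or $d$. Its largest regret over time is minimax-optimal (Theorem~\ref{thm:elicit}).

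\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
& Earlier upper bound & Earlier lower bound & This paper\\
\midrule
$\gamma=0$, $\sigma_S^2\le T^{-1/2}$ & $\sqrt T\log^2T$ & $\sqrt T$ & $\Theta(\sqrt T)$\\
$\gamma=0$, $\sigma_S^2=T^{-b}$, $0<b<\frac12$ & $T^b\log^3T$ & $T^b$ & $\Theta(T^b\log T)$\\
$\gamma=0$, $\sigma_S>0$ fixed & $\log^3T$ & $\log T$ & $\Theta(\log T)$\\
$\gamma>0$ fixed & as above & -- & $\Theta(1)$\\
\midrule
Cost of features & $d\log^2T+d\log d$ & -- & $\Theta(d\log(1+T/d))$\\
Cost of patience & $H\sqrt T+H^3$, or $H^3/\sigma_S^2$ & -- & $\Theta(T\wedge H)$\\
\bottomrule
\end{tabular}
\caption{Comparison with \citet{ASZ25}. The first four rows fix $d$, and logarithms are omitted from the earlier bound in the last row. A dash means that no such theorem is stated there. The last column refers to the largest expected regret up to time $T$, which for $\gamma=0$ is the regret at $T$.}
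\label{tab:compare}
\end{table}

\subsection{Related Work}

\paragraph{Instrumental Variables in Pricing.}
\citet{NSW19} use random price shocks as instruments, and \citet{BSW22} study partially linear demand. We take from \citet{ASZ24,ASZ25} the model, the use of supply-driven fee changes as an instrument, and the plan of estimating the slope before regressing on the features. To our knowledge their bounds are the best available for this model.

\paragraph{Pricing with Strategic Buyers.}
\citet{ARS13} introduced regret against a discounting buyer and proved an $\Omega(H)$ lower bound for posted prices. Delaying the use of data is a standard defence, developed in general by \citet{HLNW22}. Two papers are closest to our results for $\gamma>0$. \citet{Zuo26} obtains regret $\Theta(H)$ for a buyer with one fixed value when the seller can post menus of contracts. Our platform posts only a per-unit fee, and the unknown is a function observed through noise. Our menu therefore has to be built from future fees, which is why it works only when $\gamma>0$. \citet{ADMS18} show that a seller who knows the value distribution can earn more than the static optimum from a buyer who looks just one round ahead. Our rebates use this principle while demand is still being learned.

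\paragraph{Demand Learning under Uncertainty.}
Uninformative prices and vanishing perturbations are studied by \citet{BR12} and \citet{dBZ14}. Our van Trees arguments follow \citet{KZ14} and \citet{ASZ25}. \citet{KB16} observe that variation in wholesale prices gives free exploration, and obtain $\cO(\log^2T)$ regret from it. For linear contextual demand, \citet{CDFW24} obtain a leading $\sqrt T$ term free of the dimension, up to logarithms.

\paragraph{Nonparametric Regression and Covering Number.}
Our regression step applies exponential weights \citep{Vov90} to a union of nets. Bounding the cumulative risk of such mixtures by metric entropy is classical \citep{YB99}. We prove a version that allows the responses to be contaminated after the noise is seen.

\section{Problem Formulation}\label{sec:model}

We use the model of \citet{ASZ25}. There are $T$ rounds. The features $x_t\in\cX$ are i.i.d., and all features and shocks are mutually independent.

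\paragraph{Sellers.}
Inverse supply is $s_t+\alpha_1Q$, where $s_t=\alpha_0+\epsilon_{St}$ has mean $\alpha_0$ and variance $\sigma_S^2$.

\paragraph{The Platform.}
The platform commits to a policy, which may be randomized. In round $t$ it sees $x_t$ and the supply curve, and sets a unit fee $a_t$. It then observes the quantity $Q_t$ and earns $a_tQ_t$. We write $p_t=s_t+a_t$ for the price of the first unit. The clearing price $p_t+\alpha_1Q_t$ carries no further information.

\paragraph{The Buyer.}
Inverse demand is $\beta Q+f(x_t)+\epsilon_t$, where $f$ lies in a known class $\cF$ and $\epsilon_t$ has mean zero. Put $\kappa=\alpha_1-\beta>0$ and $\theta=1/\kappa$. After seeing $(x_t,s_t,a_t,\epsilon_t)$, the buyer chooses $Q_t$ and receives
\[
\Sur_t=(f(x_t)+\epsilon_t-p_t)Q_t-\tfrac\kappa2Q_t^2 .
\]
Her \emph{truthful} quantity is $Q_t^\circ=\theta(f(x_t)+\epsilon_t-p_t)$, and her \emph{distortion} is $\xi_t=Q_t-Q_t^\circ$. As in the proofs of \citet{ASZ25}, we work with the linear market, without truncating fees or quantities at zero. Section~\ref{sec:practice} treats sign constraints.

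\paragraph{Strategic Behavior.}
The buyer knows the instance, the horizon and the policy. She plays any strategy that maximizes $\E\sum_{t\le T}\gamma^{t-1}\Sur_t$. If $\gamma=0$, she is truthful in every round. We write $H=1/(1-\gamma)$. We consider policies for which a best response exists and yields square-integrable fees and quantities. Our results hold however she breaks ties.

\paragraph{Benchmark and Regret.}
The benchmark charges a truthful buyer the optimal fee $a_t^*=(f(x_t)-s_t)/2$, and earns $\theta\,\E(a_t^*)^2$. Define
\[
r_t=\E\big[\theta(a_t^*)^2-a_tQ_t\big],\qquad
\Reg(\tau)=\sum_{t\le\tau}r_t,\qquad
\Peak(T)=\max_{\tau\le T}\Reg(\tau).
\]
Here $\Reg(T)$ is the regret defined by \citet{ASZ25}, and a bound on $\Peak(T)$ is a bound on it at every time. The two coincide when $\gamma=0$. When $\gamma>0$, a term $r_t$ can be negative.

\paragraph{Preview of main results.}
Let
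\[
\Psi(T)=\frac{\log(1+\sigma_S^2\sqrt T)}{\sigma_S^2},\qquad D(T)=d\log(1+T/d),
\]
with $\Psi(T)=\sqrt T$ when $\sigma_S=0$. Note that $\Psi(T)\le\sqrt T$ always.

\begin{theorem}[Informal preview]\label{thm:preview}
The minimax value of $\Peak(T)$ has order
\[
\begin{cases}
\Psi(T)+D(T) & \text{if }\gamma=0,\\
T\wedge H & \text{if $\gamma\in(0,1)$ is known},\\
T\wedge\big(\Psi(T)+D(T)+H_0\big) & \text{if it is known only that }H\le H_0 .
\end{cases}
\]
\end{theorem}

\section{Methodology: From Learning to Eliciting}\label{sec:method}

This section motivates and states the two algorithms. Both use a known constant $K\ge2$ that bounds the scale of the market (Assumption~\ref{ass:main}).

\subsection{Three refinements of the learning step}

\paragraph{Paired instruments.}
If two consecutive rounds use the same estimate of $f$, the difference of their prices contains the term $w=(s_{t+1}-s_t)/2$. This is an instrument for $\theta$ that needs no estimate of $\alpha_0$. In an episode with $n$ such pairs, we push the second fee by $n^{-1/4}$ in the direction of $w$ until $\sum w^2$ reaches $\sqrt n$. The instrument then has total strength at least $\sqrt n$ on every sample path, and no test of $\sigma_S$ is needed.

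\paragraph{One running regression.}
Refitting $f$ in each episode pays for the entropy of $\cF$ once per episode. We run a single exponential-weights estimator throughout, and pay once.

\paragraph{A proportional lag.}
Data from round $t$ do not affect the estimate in use until after round $2t$. We show that the total squared distortion in the data from round $t$ onward is then $\cO(H\gamma^t)$. The slope is estimated afresh in each episode, so early distortions are not amplified by the weak instruments of later episodes.

\subsection{Using the buyer's foresight}

\paragraph{Rebates.}
Given an estimate $g$ of $f$, let $\hat a_t=(g(x_t)-s_t)/2$ be its \emph{base fee}. A \emph{rebate pair} with parameters $(g,\lambda)$ consists of two rounds with fees
\begin{equation}\label{eq:rebate}
a_t=\hat a_t,\qquad a_{t+1}=\hat a_{t+1}-\lambda Q_t ,
\end{equation}
whose quantities are used for nothing else. Revenue is flat at the optimal fee, so the rebate costs order $\lambda^2$. It raises the first purchase by order $\gamma\lambda$. We choose $\lambda^2$ comparable to the squared error in the slope. The rebates then leave the rate against a myopic buyer unchanged, and they eventually outweigh the cost of learning against any other buyer.

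\paragraph{Fee lotteries as a scoring rule.}
Fix a reference price $p^0\in[-K,K]$. For $g:\cX\to[-K,K]$, the \emph{lottery $L(g)$} sets $p_t=p^0+u_t$, where $u_t\in\{-1,0,1\}$ is drawn afresh with
\begin{equation}\label{eq:lottery}
\E[u_t\mid x_t]=-\frac{g(x_t)-p^0}{16K^2},\qquad
\E[u_t^2\mid x_t]=\frac12-\frac{(g(x_t)-p^0)^2}{16K^2}.
\end{equation}
Such a law exists, because the first moment lies in $[-\frac14,\frac14]$ and the second in $[\frac14,\frac12]$. Truthful surplus is quadratic in the price. Consequently the buyer values $L(g)$ at a constant minus a multiple of $\E(g(x)-f(x))^2$, which is the quadratic scoring rule \citep{Bri50,Sav71}. We let her select $g$ through a small adjustment of her first purchase.

\subsection{The \texttt{LagIV} and \texttt{Elicit} algorithms}

\texttt{LagIV} (Algorithm~\ref{alg:lag}) groups the rounds into blocks of four. Each block has two \emph{measurement rounds} followed by a rebate pair. Episode $k\ge0$ consists of the blocks $I_k=\{n_k,\dots,2n_k-1\}$, where $n_k=2^k$. Let $\cF_l\subseteq\cF$ be a smallest $2^{-l}$-net in the supremum norm, let $\pi=\sum_{l\ge1}2^{-l}\mathrm{Unif}(\cF_l)$, and put $\eta=1/(8K^2)$. From the responses $Y_i$ recorded by the algorithm, define
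\begin{equation}\label{eq:weights}
\pi_j(g)\propto\pi(g)\exp\Big(-\eta\sum_{i<j}\big(Y_i-g(x_{4i-3})\big)^2\Big),\qquad
\hat f_j=\sum_g\pi_j(g)\,g .
\end{equation}
We set $\sgn(0)=1$. Both algorithms simply stop when the horizon ends.

\begin{algorithm}[ht]
\caption{\texttt{LagIV}}\label{alg:lag}
\begin{algorithmic}
\State \textbf{Input:} $H_0\ge1$ (take $H_0=1$ if nothing is known about $\gamma$).
\State \textbf{Initialization:} $\hat\theta_0=1$ and $\lambda_0=1/(2K)$.
\For{episode $k=0,1,\dots$}
\For{block $i\in I_k$, with first round $t=4i-3$}
\State Compute the base fees of this block from $g_i=\hat f_{\lceil i/2\rceil}$.
\State Round $t$: charge $\hat a_t$ and record $Y_i=p_t+Q_t/\hat\theta_k$.
\State Round $t+1$: let $w_i=(s_{t+1}-s_t)/2$ and define $\rho_i>0$ by
\[
\rho_i^2=\max\Big\{n_k^{-1/2}\,\mathbf 1\Big\{\textstyle\sum_{j\in I_k,\,j<i}w_j^2<\sqrt{n_k}\Big\},\ e^{-n_k/(2H_0)}\Big\}.
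\]
\State Charge $\hat a_{t+1}+\rho_i\sgn(w_i)$ and record $z_i=w_i+\rho_i\sgn(w_i)$.
\State Rounds $t+2$ and $t+3$: run a rebate pair with parameters $(g_i,\lambda_k)$.
\EndFor
\State Set $V_k=\sum_{i\in I_k}z_i^2$ and $U_k=\max\{\sqrt{n_k},\sum_{i\in I_k}w_i^2\}$.
\State Let $\hat\theta_{k+1}$ be the projection of $V_k^{-1}\sum_{i\in I_k}z_i(Q_{4i-3}-Q_{4i-2})$ onto $[1/K,K]$.
\State Set $\lambda_{k+1}=U_k^{-1/2}/(2K)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\texttt{Elicit} (Algorithm~\ref{alg:elicit}) does no statistical estimation. It reads a report from the first purchase, scores the report with lotteries, and then runs rebate pairs. The constant $c_0\le1/(4K)$ depends only on $K$ and is fixed in the proof.

\begin{algorithm}[ht]
\caption{\texttt{Elicit}}\label{alg:elicit}
\begin{algorithmic}
\State \textbf{Input:} bounds $0<\gamma_-\le\gamma_+<1$ on $\gamma$.
\State Set $\lambda=c_0\gamma_-$ and $\delta=\lambda\sqrt{\gamma_-}$, and let $n$ be the least integer with $\gamma_+^n\le\lambda^2$.
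\State Fix a $\lambda$-net $\{\phi_0,\dots,\phi_{M-1}\}\subseteq\cF$.
\State Round $1$: set $p_1=p^0$.
\If{$Q_1$ is a \emph{codeword}, that is, $Q_1=j\delta/M$ for an integer $j$}
\State Set $g=\phi_{j\bmod M}$ and use the lottery $L(g)$ in rounds $2,\dots,n+1$.
\Else
\State Set $g=\phi_0$ and use $p_t=p^0$ in rounds $2,\dots,n+1$.
\EndIf
\State From round $n+2$ on, run rebate pairs with parameters $(g,\lambda)$.
\end{algorithmic}
\end{algorithm}

\section{Main Results: Regret Bounds and Phase Transition}\label{sec:results}

Throughout, $C$ and $c$ are positive constants that depend only on $K$ and may change from line to line. We write $\|g\|^2=\E g(x)^2$, and $N(\varepsilon)$ for the size of a smallest $\varepsilon$-net of $\cF$ in the supremum norm.

\begin{assumption}[Boundedness]\label{ass:main}
\leavevmode
\begin{enumerate}
\item[(a)] Functions in $\cF$ take values in $[-K,K]$. For some integer $d\ge1$, we have $N(\varepsilon)\le(K/\varepsilon)^d$ for all $\varepsilon\in(0,1]$.
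\item[(b)] $1/K\le\kappa\le K$.
\item[(c)] $\E e^{u\epsilon_t}\le e^{K^2u^2/2}$ for all real $u$, and $\E s_t^4\le K^4$.
\item[(d)] The average margin $\mu=\E f(x_t)-\alpha_0$ is at least $1/K$.
\end{enumerate}
\end{assumption}

Part (d) says that the benchmark fee is positive on average. It is used only to obtain the gain from rebates. Compared with \citet{ASZ25}, we drop log-concavity of the demand noise, sub-Gaussianity of the supply noise, and the condition $\eta_S=\cO(\sigma_S)$. We do assume that $K$ is known. Our bounds concern expected regret, like their definition and their lower bounds, whereas their upper bounds are stated with high probability.

\subsection{The sharp rate when the buyer may be myopic}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumption~\ref{ass:main} hold and let $\gamma\in[0,1)$. Put $\bar H=H_0$ if $H\le H_0$, and $\bar H=H\log(eH)$ otherwise. For every $\tau\le T$, \texttt{LagIV} satisfies
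\[
\Reg(\tau)\le C\left[\frac{\log(1+\sigma_S^2\sqrt\tau)}{\sigma_S^2}+d\log\Big(1+\frac\tau d\Big)+\bar H\right]
-c\,\gamma\Big(\tau^{3/4}\wedge\frac{\sqrt\tau}{\sigma_S}\Big).
\]
Moreover, $\Peak(T)\le CT$.
\end{theorem}

The bracket does not rely on cancellation against the rebates. If all $\lambda_k$ are set to zero, the same proof gives the bound without its last term. The next theorem shows that each term in the bracket is needed.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $K\ge100$ and $d\ge1$. Let the $s_t$ be i.i.d.\ with any known law that has mean zero, $\sigma_S\le1$ and $\E s_t^4\le K^4$. There is a class $\cF$ such that the following hold for every policy, even one that knows $T$ and $\gamma$.
\begin{enumerate}
\item[(a)] If $\gamma=0$, some instance satisfying Assumption~\ref{ass:main} has $\Reg(T)\ge c\,(\Psi(T)+D(T))$.
\item[(b)] For each $\gamma\in[0,1)$, some instance satisfying Assumption~\ref{ass:main} has $\Peak(T)\ge\frac12(T\wedge H)$. If $T\le cH$, this instance also has $\Reg(T)\ge T/4$.
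\end{enumerate}
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give the first and third cases of Theorem~\ref{thm:preview}. For the third, apply (a) with $\gamma=0$ and (b) with $H=H_0$. Part (b) needs a different argument from that of \citet{ARS13}. Their benchmark is the full surplus, while ours is the revenue of a linear fee and can be exceeded.

\begin{proposition}[Four moments are needed]\label{prop:moment}
Fix $q\in[2,4)$. For each $T$ there is a supply law with $\E|s_t|^q\le1$ such that $\Psi(T)=o(\sqrt T)$ as $T\to\infty$, yet every policy has regret at least $c\sqrt T$ on one of the myopic demand instances of Theorem~\ref{thm:lower}(a).
\end{proposition}

\subsection{Bounded regret when the buyer looks ahead}

For $\gamma>0$, the last term of Theorem~\ref{thm:upper} eventually dominates the others.

\begin{corollary}[Unknown $\gamma>0$]\label{cor:bounded}
Under Assumption~\ref{ass:main}, for every $\gamma\in(0,1)$ and all $T$ and $\sigma_S$, \texttt{LagIV} with $H_0=1$ satisfies
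\[
\Peak(T)\le C\big(\gamma^{-2}+d\log(ed/\gamma)+H\log(eH)\big).
\]
\end{corollary}

Approximate knowledge of $\gamma$ also removes the dimension and the term $\gamma^{-2}$.

\begin{theorem}[Known $\gamma>0$]\label{thm:elicit}
Let Assumption~\ref{ass:main} hold, with the entropy bound weakened to $N(\varepsilon)<\infty$ for all $\varepsilon>0$. If $\gamma_-\le\gamma\le\gamma_+$, then for every $\tau\le T$, \texttt{Elicit} satisfies
\[
\Reg(\tau)\le C\Big(\tau\wedge\frac{\log(e\gamma_+/\gamma_-)}{1-\gamma_+}\Big)-c\,\gamma_-^2\,\tau .
\]
In particular, if $\gamma$ is known, then $\Reg(\tau)\le C(\tau\wedge H)-c\gamma^2\tau$.
\end{theorem}

With Theorem~\ref{thm:lower}(b), this gives the second case of Theorem~\ref{thm:preview}. It also explains why that lower bound is stated for $\Peak(T)$. At long horizons, no positive lower bound on $\Reg(T)$ holds for a fixed $\gamma>0$.

\paragraph{The phase transition picture.}
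Against a myopic buyer, the cost of learning the slope has order $\sqrt T$ for $\sigma_S^2\le T^{-1/2}$. Above this threshold it has order $\sigma_S^{-2}\log(e\sigma_S^4T)$, so the logarithm counts only the episodes after time $\sigma_S^{-4}$. Against a buyer with a fixed $\gamma>0$, regret is bounded above on both sides of the threshold.

\section{Practical Considerations}\label{sec:practice}

\subsection{Linear, deep and nonparametric demand}
The linear class of \citet[Theorem 5.1]{ASZ25} has $d$ equal to the number of features. Their networks of width $W$ and depth $L$ have $d=\cO(W^2L)$ (their Theorem 5.2). Our results apply to both, and use neither convexity nor star-shapedness. For larger classes, Lemma~\ref{lem:regression} shows that Theorem~\ref{thm:upper} holds with $D(\tau)$ replaced by $\min_{l\ge1}\{l+\log N(2^{-l})+\tau4^{-l}\}$. Both algorithms enumerate nets, and we make no claim of computational efficiency.

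\subsection{Nonnegative fees and quantities}
The upper bounds do not exploit negative trades. Suppose that $|s_t|$ and $|\epsilon_t|$ are at most $K$. Call $(y+s)/2$ a midpoint if $y$ lies in the convex hull of the values of $\cF$ and $s$ is a possible supply intercept. Suppose that every price within distance $1$ of a midpoint always gives a positive fee and a positive truthful quantity.

Take $p^0$ to be a midpoint and cap the rebate at $1$. Reduce $c_0$ and the factor $1/(2K)$ in $\lambda_k$, so that the cap does not bind at the quantities in \eqref{eq:response} below. Then the proofs remain valid under the constraint $Q_t\ge0$, and all fees are positive. Indeed, the cap only lowers the payoff of quantities that were already suboptimal. Every other deviation we use is a truthful purchase or a codeword within $\delta$ above one.

\subsection{What is asked of the buyer}
\texttt{Elicit} uses the full strength of the model, in which quantities are perfectly divisible and the buyer optimizes exactly. Its codewords become finer as $\cF$ grows or $\gamma$ shrinks. It is best read as a statement about the limits of the model. Corollary~\ref{cor:bounded} shows that bounded regret does not depend on such fine coding, since it is achieved with ordinary linear rebates.

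\section{Conclusion}

We have determined the minimax peak regret of service fee pricing up to constants, jointly in the horizon, the supply variance, the effective dimension and the buyer's patience. The three costs add, and the two statistical costs grow without bound only if the buyer may be myopic.

Three questions remain open. We do not know whether the factor $\log(eH)$ is necessary when no bound on $\gamma$ is available. We have not found the best coefficient of the negative linear term in Theorem~\ref{thm:elicit}. Finally, it would be useful to know how much of the gain from foresight survives when the buyer optimizes only approximately.

\appendix

\section{Auxiliary Lemmas}

The following facts are standard.

\begin{lemma}[van Trees inequality; \citealp{GL95}]\label{lem:vt}
Let $\vartheta$ have density $\frac2L\sin^2(\pi(\vartheta-\vartheta_0)/L)$ on $[\vartheta_0,\vartheta_0+L]$. Suppose that the data have a density that is continuously differentiable in $\vartheta$, whose score has mean zero and variance $I(\vartheta)$. For every continuously differentiable $\psi$ and every estimator $\hat\psi$,
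\[
\E(\hat\psi-\psi(\vartheta))^2\ge\frac{(\E\psi'(\vartheta))^2}{\E I(\vartheta)+4\pi^2/L^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:tail}
Let $X_1,\dots,X_j\ge0$ be independent, with $\E X_i=m$ and $\E X_i^2\le M$. Then $\PP(\sum_iX_i\le jm/2)\le e^{-jm^2/(8M)}$.
\end{lemma}
\begin{proof}
For $u\ge0$ we have $\E e^{-uX_i}\le e^{-um+u^2M/2}$. Apply Markov's inequality with $u=m/(2M)$.
\end{proof}

\begin{lemma}\label{lem:sums}
Let $n_k=2^k$ and $m_k=\sqrt{n_k}\wedge\sigma_S^{-2}$.
\begin{enumerate}
\item[(a)] $\sum_{k:n_k\le\tau}m_k\le8\Psi(\tau)$.
\item[(b)] For $q\in\{\frac12,1\}$ and $h>0$, $\sum_kn_k^qe^{-n_k/h}\le Ch^q$.
\item[(c)] If $\Xi_t=\sum_{u=t}^T\gamma^{u-t}y_u$ for real numbers $y_u$, then $\sum_{u=t}^Ty_u=\Xi_t+(1-\gamma)\sum_{r=t+1}^T\Xi_r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $m_k\le2n_k/(\sqrt{n_k}+n_k\sigma_S^2)\le4\int_{n_k/2}^{n_k}(\sqrt u+u\sigma_S^2)^{-1}du$, and the same integral over $[0,\tau]$ equals $2\Psi(\tau)$.
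(b) The $k$th term is at most $\frac{2^q}{\log2}\int_{n_k/2}^{n_k}u^{q-1}e^{-u/h}du$.
(c) The coefficient of $y_u$ on the right is $\gamma^{u-t}+(1-\gamma^{u-t})=1$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:results}}

\subsection{Market Propositions}

\begin{proposition}\label{prop:market}
In every round,
\[
\Sur_t=\tfrac\kappa2(Q_t^\circ)^2-\tfrac\kappa2\xi_t^2,\qquad
r_t=\theta\,\E(a_t-a_t^*)^2-\E[a_t\xi_t].
\]
\end{proposition}
\begin{proof}
The first identity completes the square. For the second, write $Q_t=\theta(2a_t^*-a_t+\epsilon_t)+\xi_t$ and use $\E[a_t\epsilon_t]=0$.
\end{proof}

\begin{proposition}[Rebate pairs]\label{prop:rebate}
Consider a rebate pair in rounds $t,t+1\le T$, where $g:\cX\to[-K,K]$ and $\lambda\in[0,1/(2K)]$ are determined before round $t$. Condition on the history before round $t$. The buyer's best response in the pair is unique, and the fees and quantities have second moments at most $C$. The regret of the pair is at most
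\[
C\|g-f\|^2+C\lambda^2-\frac{\gamma\lambda}{4K^4}.
\]
If the horizon ends after the first round of a pair, the buyer is truthful in that round.
\end{proposition}
\begin{proof}
Let $v_u=f(x_u)+\epsilon_u-s_u-\hat a_u$ and $\Delta=\E[g(x)-f(x)]$. Then $\E\hat a_u=(\mu+\Delta)/2$ and $\bar v:=\E v_u=(\mu-\Delta)/2$. Both $\hat a_u$ and $v_u$ have second moments at most $C$.

A quantity that affects no later fee is chosen truthfully. This proves the last claim, and it applies to $Q_{t+1}$. Hence $Q_t$ maximizes
\[
v_tQ-\tfrac\kappa2Q^2+\tfrac{\gamma\theta}2\,\E(v_{t+1}+\lambda Q)^2 .
\]
Since $\gamma\lambda^2\theta^2\le\frac14$, this function is strictly concave, and
\begin{equation}\label{eq:response}
Q_t=\frac{\theta(v_t+\gamma\lambda\theta\bar v)}{1-\gamma\lambda^2\theta^2},\qquad Q_{t+1}=\theta(v_{t+1}+\lambda Q_t).
\end{equation}
The moment bounds follow. The first-order condition can be written as $\xi_t=\gamma\lambda\theta^2(\bar v+\lambda Q_t)$, so
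\[
\E[a_t\xi_t]\ge\gamma\lambda\theta^2(\mu^2-\Delta^2)/4-C\lambda^2 .
\]
The fee errors $a_u-a_u^*$ in the two rounds are $(g-f)(x_t)/2$ and $(g-f)(x_{t+1})/2-\lambda Q_t$. Now apply Proposition~\ref{prop:market}, using $\xi_{t+1}=0$, $\Delta^2\le\|g-f\|^2$ and $\theta\mu\ge K^{-2}$.
\end{proof}

\subsection{Lemmas Supporting Theorem~\ref{thm:upper}}

A best response to \texttt{LagIV} exists by backward induction. Rebate pairs are solved by \eqref{eq:response}. In a measurement round, the current surplus is a strictly concave quadratic, and the continuation value is bounded and continuous in past measurement quantities. Fix any best response. Let $\zeta_u=\xi_u$ in measurement rounds and $\zeta_u=0$ in rebate rounds.

\begin{lemma}[Total distortion]\label{lem:distortion}
For every $t\ge1$, $\sum_{u=t}^T\E\zeta_u^2\le CH\gamma^t$. Also $\sum_{u=1}^T\E\zeta_u^2\le CT$.
\end{lemma}
\begin{proof}
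We may assume $\gamma>0$. Put $G_u=\Sur_u+\frac\kappa2\zeta_u^2$. In a measurement round, $G_u=\frac\kappa2(Q_u^\circ)^2$. The numbers $\rho_i$ and $\lambda_k$ depend only on supply. Therefore, under any strategy that follows Proposition~\ref{prop:rebate} in rebate rounds, $G_u$ is a function of $g_{\lceil u/4\rceil}$ and of the features and shocks, and $\E|G_u|\le C$.

Compare the best response with the strategy that agrees with it before round $t$, and from round $t$ on is truthful in measurement rounds and follows Proposition~\ref{prop:rebate} in rebate rounds. Use the same features and shocks for both. The function $g_i$ depends only on blocks $j<i/2$. It is thus the same under both strategies for $i\le2\lceil t/4\rceil$, and so is $G_u$ for $u\le2t$. Optimality gives
\[
\Xi_t:=\sum_{u=t}^T\gamma^{u-t}\,\E\zeta_u^2\le C\sum_{u=2t+1}^T\gamma^{u-t}.
\]
In particular $\Xi_t\le CH\gamma^t$ for every $t$. By Lemma~\ref{lem:sums}(c),
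\[
\sum_{u=t}^T\E\zeta_u^2\le CH\gamma^t+C\sum_{r>t}\gamma^r\le 2CH\gamma^t .
\]
We also have $\Xi_t\le C\sum_{u=t}^T\gamma^{u-t}$ for every $t$. Applying Lemma~\ref{lem:sums}(c) to $y_u=\E\zeta_u^2-C$ gives the second claim.
\end{proof}

Episode $k$ starts in round $4n_k-3\ge n_k$, and $\gamma\le e^{-1/H}$. Hence
\begin{equation}\label{eq:episode}
\sum_{u\le T\text{ in episode }k}\E\zeta_u^2\le CHe^{-n_k/H}.
\end{equation}
In the next lemma we extend the supply sequence beyond $T$, so that $\rho_i$, $U_k$ and $V_k$ are always defined.

\begin{lemma}[Strength and cost of the instrument]\label{lem:instrument}
For every $k$, we have $V_k\ge\max\{U_k,\,n_ke^{-n_k/(2H_0)}\}$ on every sample path. Moreover,
\[
n_k\,\E U_k^{-1}\le Cm_k,\qquad
\sum_{i\in I_k}\E\rho_i^2\le Cm_k+n_ke^{-n_k/(2H_0)},\qquad
\E U_k^{-1/2}\ge(\sqrt{n_k}+n_k\sigma_S^2)^{-1/2}.
\]
\end{lemma}
\begin{proof}
Write $n=n_k$, and let $S_j$ be the sum of $w_i^2$ over the first $j$ blocks of the episode. We have $z_i^2\ge w_i^2+\rho_i^2$. If $S_n<\sqrt n$, every indicator in the episode equals one, so $\sum_i\rho_i^2\ge\sqrt n$. This proves the pathwise bound.

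The $w_i$ are independent, with $\E w_i^2=\sigma_S^2/2$ and $\E w_i^4\le K^4$. The last displayed inequality now follows from Jensen's inequality. If $n\sigma_S^4\le1$, then $m_k=\sqrt n$ and the other two are immediate.

Suppose $n\sigma_S^4>1$, so that $m_k=\sigma_S^{-2}$. Lemma~\ref{lem:tail} gives $\PP(S_j\le j\sigma_S^2/4)\le e^{-cj\sigma_S^4}$. Therefore
\[
n\,\E U_k^{-1}\le4\sigma_S^{-2}+\sqrt n\,e^{-cn\sigma_S^4}\le C\sigma_S^{-2}.
\]
The expected number of indicators equal to one is
\[
\sum_{j=0}^{n-1}\PP(S_j<\sqrt n)\le1+\frac{4\sqrt n}{\sigma_S^2}+\sum_{j\ge1}e^{-cj\sigma_S^4}\le\frac{C\sqrt n}{\sigma_S^2},
\]
where we used $\sigma_S\le K$ and $\sigma_S^{-2}<\sqrt n$. Each contributes at most $n^{-1/2}$ to $\sum_i\rho_i^2$.
\end{proof}

\begin{lemma}[Slope error]\label{lem:slope}
There are numbers $B_k\ge0$ with $\sum_kB_k\le C\bar H$ such that, for every episode $k$ completed by round $T$,
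\[
n_k\,\E(\hat\theta_{k+1}-\theta)^2\le C(m_k+B_k).
\]
\end{lemma}
\begin{proof}
Let $t=4i-3$ and $h_i=f-g_i/2$. The fees in the two measurement rounds give
\[
Q_t-Q_{t+1}=\theta z_i+\nu_i+\zeta_t-\zeta_{t+1},\qquad
\nu_i=\theta\big(h_i(x_t)-h_i(x_{t+1})+\epsilon_t-\epsilon_{t+1}\big).
\]
Condition on the whole supply sequence. Then the $z_i$ are constants. Since $g_i$ is determined before block $i$, the $\nu_i$ are martingale differences with conditional variances at most $C$. Thus
\[
\E\Big(V_k^{-1}\sum_{i\in I_k}z_i\nu_i\Big)^2\le C\,\E V_k^{-1}\le Cm_k/n_k .
\]
For the distortions, Cauchy--Schwarz gives
\[
\Big(V_k^{-1}\sum_{i\in I_k}z_i(\zeta_{4i-3}-\zeta_{4i-2})\Big)^2\le\frac2{V_k}\sum_{u\text{ in episode }k}\zeta_u^2 .
\]
By Lemma~\ref{lem:instrument}, $n_k/V_k\le\sqrt{n_k}\wedge e^{n_k/(2H_0)}$ on every path. The projection does not increase the error and keeps it below $K$. With \eqref{eq:episode}, the stated inequality follows for
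\[
B_k=\min\Big\{n_k,\ He^{-n_k/H}\big(\sqrt{n_k}\wedge e^{n_k/(2H_0)}\big)\Big\}.
\]

If $H\le H_0$, then $B_k\le\min\{n_k,H_0e^{-n_k/(2H_0)}\}\le\sqrt{n_kH_0}\,e^{-n_k/(4H_0)}$. By Lemma~\ref{lem:sums}(b), these numbers sum to at most $CH_0$.

For general $H$, the episodes with $n_k\le2H\log(eH)$ contribute at most $4H\log(eH)$. In the remaining episodes $He^{-n_k/(2H)}\le1$, so $B_k\le\sqrt{n_k}\,e^{-n_k/(2H)}$. These contribute at most $C\sqrt H$.
\end{proof}

\begin{lemma}[Contaminated regression]\label{lem:regression}
Write $Y_j=f(x_{4j-3})+\epsilon_{4j-3}+b_j$, where $b_j$ may depend on $\epsilon_{4j-3}$. For every $l\ge1$ and every $J$ with $4J-3\le T$,
\[
\sum_{j\le J}\E\|\hat f_j-f\|^2\le C\Big(l+\log N(2^{-l})+J4^{-l}+\sum_{j\le J}\E b_j^2\Big).
\]
\end{lemma}
\begin{proof}
Fix $j$, and put $t=4j-3$ and $h_g=g(x_t)-f(x_t)$. The excess loss of $g$ is
\[
\ell_j(g)=(Y_j-g(x_t))^2-(Y_j-f(x_t))^2=h_g^2-2h_g(\epsilon_t+b_j)\ge\tfrac12h_g^2-2h_g\epsilon_t-2b_j^2 .
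\]
For $Z_j=\sum_g\pi_j(g)e^{-\eta\ell_j(g)}$, this gives
\[
\log Z_j\le2\eta b_j^2+\log\sum_g\pi_j(g)\,e^{-\eta h_g^2/2+2\eta h_g\epsilon_t}.
\]
Condition on the history before round $t$ and on $x_t$. By the choice $\eta=1/(8K^2)$, the exponential on the right has mean at most $e^{-\eta h_g^2/4}$. This is at most $1-\eta h_g^2/8$, because $\eta h_g^2/4\le1$. Jensen's inequality, applied to the logarithm and then to the square, yields
\[
\E\log Z_j\le2\eta\,\E b_j^2-\tfrac\eta8\,\E\|\hat f_j-f\|^2 .
\]

Now choose $g\in\cF_l$ with $\|g-f\|_\infty\le2^{-l}$. Then $\pi(g)\ge2^{-l}/N(2^{-l})$ and $\E\ell_j(g)\le2\cdot4^{-l}+\E b_j^2$. By \eqref{eq:weights} the product of the $Z_j$ telescopes, so
\[
\sum_{j\le J}\log Z_j\ge\log\pi(g)-\eta\sum_{j\le J}\ell_j(g).
\]
Taking expectations and combining the last two displays proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

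Fix $\tau\le T$. Let $J=\lceil\tau/4\rceil$ and $A=\Psi(\tau)+D(\tau)+\bar H$. Note that $\bar H\ge\max\{H,H_0\}\ge1$. Every episode that meets the first $J$ blocks has $n_k\le\tau$.

\paragraph{Estimation error.}
Let $j\in I_k$ and $t=4j-3$. Since $p_t+Q_t^\circ/\theta=f(x_t)+\epsilon_t$, the contamination is
\[
b_j=(\hat\theta_k^{-1}-\theta^{-1})Q_t^\circ+\hat\theta_k^{-1}\zeta_t .
\]
We have $|Q_t^\circ|\le C(1+|s_t|+|\epsilon_t|)$, and this bound is independent of $\hat\theta_k$. Hence $\E b_j^2\le C\,\E(\hat\theta_k-\theta)^2+C\,\E\zeta_t^2$. Episode $0$ has one block, and episode $k\ge1$ has $2n_{k-1}$ blocks. Lemmas~\ref{lem:slope}, \ref{lem:distortion} and~\ref{lem:sums}(a) therefore give
\[
\sum_{j\le J}\E b_j^2\le C(\Psi(\tau)+\bar H).
\]
If $\tau\ge d$, apply Lemma~\ref{lem:regression} with $l=\lceil\log_4(1+\tau/d)\rceil$. Its first three terms are then at most $CD(\tau)$. If $\tau<d$, use the trivial bound $4K^2\tau\le CD(\tau)$. Each $\hat f_j$ serves in at most two blocks, so in both cases
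\begin{equation}\label{eq:gerror}
\sum_{i\le J}\E\|g_i-f\|^2\le CA .
\end{equation}

\paragraph{Measurement rounds.}
By Proposition~\ref{prop:market}, these rounds contribute at most
\[
C\sum_{i\le J}\big(\E\|g_i-f\|^2+\E\rho_i^2\big)+\sum_{u\le\tau}\E|a_u\zeta_u| .
\]
The first sum is at most $CA$, by \eqref{eq:gerror} and Lemmas~\ref{lem:instrument} and~\ref{lem:sums}. Since $\E a_u^2\le C$, Cauchy--Schwarz within each episode and \eqref{eq:episode} bound the second sum by
\[
C\sum_k\sqrt{n_kH}\,e^{-n_k/(2H)}\le CH .
\]

\paragraph{Rebate rounds.}
At most one pair is unfinished at time $\tau$, and it contributes at most $C$. Apply Proposition~\ref{prop:rebate} to the $\lfloor\tau/4\rfloor$ finished pairs. The terms $\|g_i-f\|^2$ are covered by \eqref{eq:gerror}. By Lemmas~\ref{lem:instrument} and~\ref{lem:sums}(a),
\[
\sum_{k:n_k\le\tau}n_k\,\E\lambda_k^2\le C(1+\Psi(\tau)),\qquad
\E\lambda_k\ge\frac1{2K}(\sqrt\tau+\tau\sigma_S^2)^{-1/2}\quad\text{whenever }n_k\le\tau .
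\]
So the rebate rounds contribute at most
\[
CA-\frac{c\gamma\tau}{(\sqrt\tau+\tau\sigma_S^2)^{1/2}}\le CA-\frac{c\gamma}{\sqrt2}\Big(\tau^{3/4}\wedge\frac{\sqrt\tau}{\sigma_S}\Big).
\]
Adding the two contributions proves the first claim.

Finally, $r_u\le C+\E\zeta_u^2$ in every round. The second claim of Lemma~\ref{lem:distortion} then gives $\Peak(T)\le CT$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $x_t$ be uniform on $\cX=\{1,\dots,d\}$, let $\cF=[1,78]^{\cX}$, and let $\alpha_1=0$. Every instance below satisfies Assumption~\ref{ass:main}. For part (a), it suffices to prove the two terms separately. When $\gamma=0$ we have
\[
r_t=\theta\,\E(a_t-a_t^*)^2=\tfrac\theta4\,\E\big(2a_t+s_t-f(x_t)\big)^2 .
\]
We count the policy's random seed as part of its data.

\paragraph{The slope term.}
We rotate the demand curve about an uninformative price and scale the noise with the slope, as \citet{ASZ25} do. Give $\theta$ the prior of Lemma~\ref{lem:vt} on $[1,1+T^{-1/4}]$. Let $f\equiv\psi(\theta)=1+1/\theta$ and $\epsilon_t\sim\cN(0,\theta^{-2})$. Then
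\[
Q_t=1-\theta(p_t-1)+\theta\epsilon_t,\qquad\theta\epsilon_t\sim\cN(0,1).
\]
Let $R=\sum_{t\le T}\E(a_t-a_t^*)^2$, averaged over the prior. Since $\theta\ge1$, the average regret is at least $R$. If $R\ge\sqrt T$, then $R\ge\Psi(T)$ and we are done. Suppose that $R<\sqrt T$.

The score of the data available when $a_t$ is chosen is the martingale $-\sum_{i<t}(p_i-1)\theta\epsilon_i$. Also $p_i-1=(a_i-a_i^*)+s_i/2+(1/\theta-1)/2$. Therefore
\[
\E I(\theta)=\sum_{i<t}\E(p_i-1)^2\le3\big(R+(t-1)\sigma_S^2+\sqrt T\big)\le6\sqrt T+3(t-1)\sigma_S^2 .
\]
Apply Lemma~\ref{lem:vt} to the estimator $2a_t+s_t$, using $\psi'\le-\frac14$, and sum over $t$:
\[
R\ge\sum_{t=1}^T\frac c{\sqrt T+(t-1)\sigma_S^2}\ge c\int_0^T\frac{du}{\sqrt T+u\sigma_S^2}=c\,\Psi(T).
\]

\paragraph{The feature term.}
Let $\theta=1$ and $\epsilon_t\sim\cN(0,1)$. Give $f(1),\dots,f(d)$ independent priors on $[1,2]$ as in Lemma~\ref{lem:vt}. Condition on $x_t=j$ and on the other coordinates of $f$. The first $t-1$ rounds carry Fisher information $(t-1)/d$ about $f(j)$. The average regret is therefore at least
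\[
\frac14\sum_{t=1}^T\frac1{4\pi^2+(t-1)/d}\ge\frac{D(T)}{16\pi^2}.
\]
This completes part (a).

\paragraph{The patience term.}
We use the envelope argument of \citet{Mye81}. Let $\theta=1$, $\epsilon_t\sim\cN(0,1)$ and $f\equiv v\in[6,78]$. Fix a best response for each $v$. With the weights $\omega_t=\gamma^{t-1}/\sum_{u\le T}\gamma^{u-1}$, define
\[
U(v)=\sum_t\omega_t\E_v\Sur_t,\qquad q(v)=\sum_t\omega_t\E_vQ_t,\qquad\bar r(v)=\sum_t\omega_tr_t .
\]
The buyer can buy nothing, so $U\ge0$. Type $v'$ can copy the strategy of type $v$, so $U(v')\ge U(v)+(v'-v)q(v)$. It follows that $q$ is nondecreasing and that $U$ is Lipschitz, with $U'=q$ almost everywhere.

The benchmark earns $(v^2+\sigma_S^2)/4$ per round. Total welfare is $W_t=a_tQ_t+\Sur_t=(v+\epsilon_t-s_t)Q_t-Q_t^2/2$. Completing the square and applying Jensen's inequality gives
\begin{equation}\label{eq:welfare}
\E_vW_t\le\tfrac12(v^2+2)-\tfrac12(\E_vQ_t-v)^2 .
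\end{equation}
Since revenue is welfare minus surplus, another application of Jensen's inequality yields
\[
\bar r(v)\ge U(v)+\tfrac12(q(v)-v)^2-\tfrac14v^2-1 .
\]

Suppose that $\bar r(v)\le1$ for every $v\in[6,78]$. As $2\le v^2/16$, we get
\begin{equation}\label{eq:rent}
U+\tfrac12(q-v)^2\le\tfrac5{16}v^2 .
\end{equation}
The inequality $(q-v/2)^2\ge0$ is equivalent to $\frac12(q-v)^2\ge\frac38v^2-\frac12vq$. With \eqref{eq:rent}, it gives $vq-2U\ge v^2/8$. Thus $(U/v^2)'\ge1/(8v)$ almost everywhere, and
\[
U(78)/78^2\ge\tfrac18\log13>\tfrac5{16}.
\]
This contradicts \eqref{eq:rent}. Hence some $v$ has $\bar r(v)>1$, and for this $v$,
\begin{equation}\label{eq:discounted}
\sum_{t\le T}\gamma^{t-1}r_t\ge H(1-\gamma^T)\ge H(1-e^{-T/H})\ge\tfrac12(T\wedge H).
\end{equation}
The left side equals $\sum_{t<T}(\gamma^{t-1}-\gamma^t)\Reg(t)+\gamma^{T-1}\Reg(T)$. This is a convex combination of the values $\Reg(t)$, so it is at most $\Peak(T)$.

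For the last claim, note that the buyer can stop buying at any time. Thus $\sum_{u\ge t}\gamma^{u-t}\E_v\Sur_u\ge0$ for every $t$, and Lemma~\ref{lem:sums}(c) gives $\sum_t(1-\gamma^{t-1})\E_v\Sur_t\ge0$. By \eqref{eq:welfare}, $r_t\ge\E_v\Sur_t-C$. Combining these facts with \eqref{eq:discounted},
\[
\Reg(T)\ge\tfrac12(T\wedge H)-C\sum_{t\le T}(1-\gamma^{t-1})\ge\tfrac12(T\wedge H)-CT^2/H .
\]
This is at least $T/4$ when $T\le cH$. \qed

\subsection{Proof of Proposition~\ref{prop:moment}}

Let $s_t$ equal each of $\pm T^{1/q}$ with probability $1/(4T)$, and $0$ otherwise. Then $\E|s_t|^q=\frac12$ and $\sigma_S^2=T^{2/q-1}/2$. Hence $\Psi(T)\le2T^{1-2/q}\log(1+\sqrt T)=o(\sqrt T)$.

With probability at least $\frac12$, all $s_t$ vanish. Conditional on this event, any policy acts as a policy for the market with constant supply. Its regret $\theta\,\E\sum_t(a_t-a_t^*)^2$ is the expectation of a nonnegative quantity. The claim thus follows from Theorem~\ref{thm:lower}(a) with $\sigma_S=0$. \qed

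\subsection{Proof of Corollary~\ref{cor:bounded}}

Let $\Gamma=\tau^{3/4}\wedge(\sqrt\tau/\sigma_S)$, and let $C_1,c_1$ be the constants of Theorem~\ref{thm:upper}. We offset each statistical term by half of $c_1\gamma\Gamma$.

Since $\log(1+y)\le y\wedge\sqrt y$, we have $\Psi(\tau)\le\tau^{-1/4}\Gamma$. So $C_1\Psi(\tau)\le c_1\gamma\Gamma/2$ unless $\tau\le C\gamma^{-4}$. In that case $\Psi(\tau)\le\sqrt\tau\le C\gamma^{-2}$.

Next, $\Gamma\ge\sqrt\tau/K$ and $D(\tau)\le2d\log(1+\sqrt\tau)$. For positive $a,b,y$, the inequality $1+y\le(1+a/b)(1+by/a)$ gives $a\log(1+y)-by\le a\log(1+a/b)$. Hence $C_1D(\tau)-c_1\gamma\Gamma/2\le Cd\log(ed/\gamma)$. Finally, $\bar H=H\log(eH)$ when $H_0=1$. \qed

\subsection{Lemmas Supporting Theorem~\ref{thm:elicit}}

In this subsection the constants do not depend on $c_0\le1/(4K)$. Quantities in rounds $2,\dots,n+1$ affect no fee, so the buyer is truthful in those rounds.

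\begin{lemma}[Scoring]\label{lem:score}
The buyer's expected surplus in a round with lottery $L(g)$ exceeds her expected surplus at the price $p^0$ by
\[
\frac\theta2\Big(\frac12+\frac{\|f-p^0\|^2-\|g-f\|^2}{16K^2}\Big)\ge\frac1{8K}.
\]
\end{lemma}
\begin{proof}
Put $\tilde f=f(x_t)-p^0$ and $\tilde g=g(x_t)-p^0$. Her surplus is $\frac\theta2(\tilde f+\epsilon_t-u_t)^2$, and $\epsilon_t$ is independent of $(x_t,u_t)$. By \eqref{eq:lottery}, the excess is
\[
\frac\theta2\,\E[u_t^2-2\tilde fu_t]=\frac\theta2\,\E\Big[\frac12+\frac{2\tilde f\tilde g-\tilde g^2}{16K^2}\Big].
\]
Now use $2\tilde f\tilde g-\tilde g^2=\tilde f^2-(\tilde g-\tilde f)^2$ and $\|g-f\|^2\le4K^2$.
\end{proof}

\begin{lemma}[Accurate reports]\label{lem:report}
A best response to \texttt{Elicit} exists. Under every best response, $|\xi_1|\le\delta$ almost surely. If $T\ge n+2$, then also $\|g-f\|^2\le C\lambda^2$ almost surely.
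\end{lemma}
\begin{proof}
If $T=1$, the buyer is truthful. Let $T\ge2$ and condition on what she sees in round $1$. Her optimal play from round $n+2$ on is given by Proposition~\ref{prop:rebate}. Its discounted value depends on round $1$ only through $g$, and is at most $C\gamma^{n+1}H$ in absolute value.

Every element of the net has a codeword in $[Q_1^\circ,Q_1^\circ+\delta]$. By Proposition~\ref{prop:market}, choosing it costs at most
\[
\kappa\delta^2/2\le K\gamma\lambda^2/2\le\gamma/(32K).
\]
A quantity that is not a codeword leads to $g=\phi_0$ without lotteries. The nearby codeword for $\phi_0$ leads to the same $g$, and by Lemma~\ref{lem:score} it gains at least $\gamma/(8K)$. So she chooses a codeword. For a given report, she takes a codeword nearest to $Q_1^\circ$. This leaves finitely many candidates, so a best response exists and $|\xi_1|\le\delta$.

Now let $T\ge n+2$. The net contains some $g^\star$ with $\|g^\star-f\|\le\lambda$. She weakly prefers her report $g$ to $g^\star$. Since $\sum_{t=2}^{n+1}\gamma^{t-1}=\gamma H(1-\gamma^n)$, Lemma~\ref{lem:score} gives
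\[
\gamma H(1-\gamma^n)\,\frac{\theta}{32K^2}\big(\|g-f\|^2-\lambda^2\big)\le\frac{K\gamma\lambda^2}2+C\gamma^{n+1}H .
\]
Divide by $\gamma H$, and use $H\ge1$ and $\gamma^n\le\lambda^2\le\frac12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:elicit}}

In rounds $1,\dots,n+1$, the fees have bounded second moments and $|\xi_t|\le1$. Each of these rounds therefore has regret at most $C$. The same holds for the first round of an unfinished rebate pair.

By Proposition~\ref{prop:rebate} and Lemma~\ref{lem:report}, each finished pair has regret at most
\[
C\lambda^2-\frac{\gamma_-\lambda}{4K^4}=c_0\gamma_-^2\Big(Cc_0-\frac1{4K^4}\Big).
\]
Here $C$ does not depend on $c_0$. Fix $c_0\le1/(4K)$ so small that $Cc_0\le1/(8K^4)$. At least $(\tau-n-2)/2$ pairs are finished by round $\tau$. With $m=\tau\wedge(n+2)$, we obtain
\[
\Reg(\tau)\le Cm-c\gamma_-^2(\tau-m)\le(C+c)m-c\gamma_-^2\tau .
\]

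It remains to bound $n$. The condition $\gamma_+^n\le\lambda^2$ is equivalent to $\gamma_+^{n-2}\le(c_0\gamma_-/\gamma_+)^2$. Since $\gamma_+\le e^{-(1-\gamma_+)}$,
\[
n\le3+\frac{2}{1-\gamma_+}\log\frac{\gamma_+}{c_0\gamma_-}\le\frac{C\log(e\gamma_+/\gamma_-)}{1-\gamma_+}.
\]
This proves the theorem. \qed

\end{document}
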